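# IGNORANTLY PASSING A FORECAST TEST CAN BE PSPACE-HARD: A SIMPLER PROOF

Claude

*Autonomous unpublished manuscript*

Fortnow and Vohra constructed a linear-time test of probability forecasts that passes a forecaster who knows the distribution of nature, while any forecaster who passes it on every sequence of outcomes can be used to solve PSPACE problems. Their proof depends on the algebraic structure of a particular interactive proof system. We give a simpler proof, with a different test, that uses only the statement that PSPACE has public-coin interactive proofs. The test checks a single inequality, and one argument covers both deterministic and randomized forecasters.

KEYWORDS: Forecast testing, interactive proofs, bounded rationality.

## 1. INTRODUCTION

EACH EVENING A FORECASTER announces the chance of rain tomorrow. After many days, a tester who knows nothing about the weather must decide whether to pass him. The least we can ask of the test is that it *pass the truth*: a forecaster who reports the actual conditional probabilities should rarely fail.

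This requirement leaves room for a charlatan. Foster and Vohra (1998) showed that a randomizing forecaster can be calibrated on every sequence of outcomes. Sandroni (2003) showed that every finite-horizon test that passes the truth can be passed *ignorantly*, that is, with high probability on every sequence.

Fortnow and Vohra (2009) showed that the charlatan may nonetheless face a hard computation. They gave one test that forces him to factor integers and a second that forces him to solve every problem in PSPACE, the class of problems solvable with polynomial memory. The second is their main result (their Theorem 5). Later, Hu and Shmaya (2013) studied computable tests and forecasters, and Chung, Lui, and Pass (2013) studied the case in which nature is also computationally bounded.

### 1.1. *Scoring the Answer*

We reprove the PSPACE theorem in full. We construct a deterministic linear-time test that sees only the realized forecasts and outcomes and passes the truth with probability tending to one. Any forecaster who ignorantly passes it, with a fixed positive probability at all large horizons, yields a probabilistic polynomial-time algorithm for PSPACE when used as a subroutine.

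Fortnow and Vohra read the outcomes as an interactive proof and make the forecaster predict the prover's messages. A truthful forecaster can be held to this only if the successful messages are essentially unique. They therefore go inside the protocol of Shamir (1992). They use its finite field and its degree bound, a division of the verifier's challenges into good and bad ones, and the uniqueness of the accepted messages when all challenges are good.[^1]

We do not ask the forecaster to predict the proof. Nature writes down a list of formulas, then their truth values, and then an interactive proof that the values are right. The forecaster must predict the *values*, which are automatically unique. None of the structure just listed is needed, and the forecaster never has to play the prover. The cost is one elementary step that turns occasional correct guesses into reliable answers. Like the original proof, ours rests on Shamir's theorem, but it uses only the statement.

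Several ingredients are borrowed. Embedding an interactive proof in the outcomes, using the forecasts to police its coins, sampling from the forecasts, and padding all come from Fortnow and Vohra (2009). Their factoring test already scores a unique answer. Our score is a likelihood ratio, a familiar tool in expert testing (Al-Najjar and Weinstein (2008), Pomatto (2021)). The last step is the known technique of pruning a self-reduction with a short list of candidates, from work on cheatable sets and enumerative counting; see Goldsmith, Joseph, and Young (1987), Cai and Hemachandra (1989), and Amir, Beigel, and Gasarch (2003). Our contribution is the test that connects these ingredients.

Section 2 sets up the model. Section 3 defines the test and shows that an ignorant forecaster who passes it can guess truth values. Section 4 turns the guesses into an algorithm.

[^1]: The abstract of a preliminary report (Fortnow and Vohra (2006)) speaks of simulating a prover in an arbitrary interactive proof system. Our comparison is with the published proof, which identifies nonuniqueness as the obstacle and requires these additional properties.

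## 2. DEFINITIONS

There are $N$ periods, with outcomes $s_1,\dots,s_N\in\{0,1\}$. Before period $t$, a *forecaster* $F$ announces a probability $f_t\in[0,1]$ that $s_t=1$. The announcement is determined by the horizon $N$, the history so far, and a private random tape $\omega$. The probability given to the outcome that occurs is

$$p_t=\begin{cases}f_t&\text{if } s_t=1,\\ 1-f_t&\text{if } s_t=0.\end{cases}$$

A *test* maps the realized outcomes and forecasts to PASS or FAIL. It *passes the truth with probability* $1-\varepsilon$ if, for every distribution $P$ on $\{0,1\}^N$, the forecasts $f_t=P(s_t=1\mid s_1,\dots,s_{t-1})$ pass with $P$-probability at least $1-\varepsilon$. Conditional probabilities at null histories are fixed arbitrarily. A forecaster *ignorantly passes with probability* $1-\varepsilon$ if, on every sequence of outcomes, he passes with probability at least $1-\varepsilon$ over $\omega$.

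A *formula* is a closed quantified Boolean formula with all its quantifiers in front. Evaluating formulas is PSPACE-complete (Stockmeyer and Meyer (1973)). The two *children* of a formula are obtained by removing its first quantifier and setting that variable to 0 or to 1. If there is no quantifier, both children are the formula itself. In either case, the value of a formula is the AND or the OR of the values of its children.

We encode formulas as bit strings, with padding, so that an $n$-bit formula has $n$-bit children and at most $n$ quantifiers. Malformed strings count as the constant false. A *batch* $x$ is a list of $k=n^4$ formulas of $n$ bits each, and $v(x)\in\{0,1\}^k$ is the list of their truth values.

We use the following result of Shamir (1992), which builds on Lund, Fortnow, Karloff, and Nisan (1992). It is stated in the usual form, with the error reduced by repetition and the messages split into single bits by inserting dummy moves.

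**THEOREM 1** (Shamir): *For every language $L$ in PSPACE there are a polynomial $r$ and a deterministic polynomial-time verifier $V$ with the following properties. On input $z$, there are $r=r(|z|)$ rounds. In round $i$, a prover writes a bit $a_i$ and then a fair coin $c_i$ is tossed in public. At the end, $V$ reads $(z,a_1,c_1,\dots,a_r,c_r)$ and accepts or rejects.*

(i) *If $z\in L$, some deterministic prover, called honest, is accepted for every sequence of coins.*

(ii) *If $z\notin L$, every prover, even a randomized one, is accepted with probability at most $2^{-|z|}$.*

From now on, $V$ and $r$ refer to the PSPACE language $L=\{(x,y):y=v(x)\}$. A wrong list $y\in\{0,1\}^k$ is thus accepted with probability at most $2^{-k}$.

## 3. FORECASTS THAT GUESS

Given $n$, read the first $M=nk+k+2r$ outcomes as

$$(x,\;y,\;a_1,c_1,\dots,a_r,c_r),$$

where $x$ is a batch and $y\in\{0,1\}^k$. Ignore all later periods. Let $Y$, $A$, and $C$ be the products of the $p_t$ over the periods occupied by $y$, by the $a_i$, and by the $c_i$, respectively. The forecaster's *score* is

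$$W=2^r\,YC.$$

> **The test.** Declare FAIL if $V$ accepts $(x,y,a_1,c_1,\dots,a_r,c_r)$ and $W\le 1/n$. Otherwise declare PASS.

The factor $2^rC$ protects the truth. Nature can get wrong answers accepted by rigging the coins, but a truthful forecaster then predicts the coins better than chance, and his score rises accordingly.

**LEMMA 1:** *The test passes the truth with probability $1-2/n$.*

PROOF: Fix $P$ and condition on a batch $x$ of positive probability. For truthful forecasts, the chain rule gives $P(y,a,c\mid x)=YAC$. Failure requires that $V$ accept and that $YC\le 2^{-r}/n$. Hence

$$P(\text{FAIL}\mid x)\;\le\;\frac1n\sum_{y}\ \sum_{(a,c)\text{ accepted}}2^{-r}A .$$

For a fixed $y$, consider the prover who draws each $a_i$ from its conditional distribution under $P$, given $x$, $y$, and the earlier rounds. Against fair coins, this prover produces $(a,c)$ with probability exactly $2^{-r}A$. The inner sum is therefore his probability of acceptance. It is at most 1 for $y=v(x)$ and at most $2^{-k}$ for every other $y$. So the right side is at most $(1+2^k2^{-k})/n=2/n$. *Q.E.D.*

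Any forecaster $F$ gives a procedure GUESS$(x)$. Start $F$ with a fresh tape and feed him $x$ as the first $nk$ outcomes. In each of the next $k$ periods, draw the outcome at random according to the forecast he has just made. Output these $k$ bits.

**LEMMA 2:** *If $F$ ignorantly passes the test with probability $1-\varepsilon$, then for every batch $x$, GUESS$(x)$ outputs $v(x)$ with probability at least $(1-\varepsilon)/n$.*

PROOF: Let nature write $x$, then $y=v(x)$, then the play of the honest prover against fair coins $c$, and then zeros. Since $V$ always accepts, $F$ passes only when $W>1/n$. Hence $\mathbb E[W]\ge(1-\varepsilon)/n$, where the expectation is over $c$ and $\omega$.

Now fix $\omega$. The number $Y$ does not depend on $c$, and it is the probability that GUESS$(x)$ outputs $v(x)$ when $F$ uses this tape. The number $C=C(c)$ is the probability that $c$ would occur if the coins were instead drawn according to $F$'s forecasts, with the prover still honest. So $\sum_cC(c)=1$, and

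$$\mathbb E[W\mid\omega]=\sum_c2^{-r}\cdot 2^r\,Y\,C(c)=Y .$$

Averaging over $\omega$ shows that $\mathbb E[W]$ is exactly the probability that GUESS$(x)$ outputs $v(x)$. *Q.E.D.*

### 3.1. *Precision and Running Time*

Forecasts are real numbers, but $3M$ binary digits of each suffice. From these digits, the test replaces each $p_t$ by an upper bound in $[0,1]$ that is within $2^{-3M}$ of it. This can only raise the score, and raises it by at most $2^rM2^{-3M}\le2^{-M}$. Lemma 1 therefore still holds.

In Lemma 2, passing now implies $W>1/n-2^{-M}$. Letting GUESS use the truncated forecasts changes its success probability by at most $k2^{-3M}\le 2^{-M}$. For fixed $\varepsilon<1$ and large $n$, that probability is thus at least

$$\frac{1-\varepsilon}{n}-2^{1-M}\;\ge\;\frac{1-\varepsilon}{2n}.\tag{1}$$

The test now takes time polynomial in $n$. Choose an integer $d$ such that both this time and $M$ are at most $n^d$ for all $n\ge2$. At horizon $N$, run the test with $n=\lfloor N^{1/d}\rfloor$, and declare PASS if $n<2$. Call the resulting test $T$. It runs in time $O(N)$.

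## 4. PSPACE HARDNESS

Repeating GUESS gives a short list that almost certainly contains $v(x)$. To identify the right entry, it is enough to evaluate a few formulas on which the entries disagree.

**LEMMA 3:** *Let $\gamma>0$. Suppose that, for every batch $x$ of $n$-bit formulas, GUESS$(x)$ outputs $v(x)$ with probability at least $\gamma/n$. Then $v(x)$ can be computed in polynomial time, using at most $n^3$ calls to GUESS, with error probability at most $ne^{-\gamma n}$.*

PROOF: If no formula in $x$ has a quantifier, evaluate them all directly. Otherwise do the following.

1. Run GUESS$(x)$ independently $n^2$ times.
2. For each pair of unequal guesses, mark one position at which they differ.
3. The marked formulas have at most $2\binom{n^2}{2}\le k$ children. Put these in one batch, filled out with the constant false, and evaluate it recursively. This gives the values of the marked formulas.
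4. Output a guess that agrees with these values at every marked position, or an arbitrary list if there is none.

Suppose $v(x)$ is among the guesses and the recursive call is correct. Then $v(x)$ qualifies in step 4. No different guess does, because it disagrees with $v(x)$ at a marked position. So the output is correct.

Each level makes a single recursive call and lowers the largest number of quantifiers in the batch. Hence at most $n$ levels use guesses. At each of them, the guesses miss the correct list with probability at most $(1-\gamma/n)^{n^2}\le e^{-\gamma n}$. A union bound completes the proof. *Q.E.D.*

**THEOREM 2** (Fortnow and Vohra): *There is a deterministic linear-time test $T$, using only the realized forecasts and outcomes, such that the following hold for every $\varepsilon\in(0,1)$.*

(i) *At all sufficiently large horizons, $T$ passes the truth with probability $1-\varepsilon$.*

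(ii) *Suppose a deterministic or randomized forecaster $F$ ignorantly passes $T$ with probability $1-\varepsilon$ at all sufficiently large horizons. Then every problem in PSPACE can be solved on all inputs, with error probability at most $1/3$, by a probabilistic polynomial-time algorithm that uses $F$ as a subroutine. In particular, if $F$ runs in probabilistic polynomial time, then PSPACE = BPP.*

PROOF: Take the test $T$ of Section 3.1. Part (i) follows from Lemma 1, since $n\to\infty$ as $N\to\infty$.

For part (ii), reduce the given instance to a formula and pad it to $n$ bits, with $n$ above a constant that depends only on $F$ and $\varepsilon$. Place the formula in a batch, and run GUESS with $F$ at horizon $N=n^d$. By Lemma 2 and (1), Lemma 3 applies with $\gamma=(1-\varepsilon)/2$. It evaluates the formula in polynomial time with error probability at most $ne^{-(1-\varepsilon)n/2}\le1/3$. *Q.E.D.*

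## 5. CONCLUSION

A test that passes the truth can require a forecaster to predict the answer to a PSPACE problem, provided nature follows the answer with a proof. The proof need not be unique or predictable. Soundness protects the truthful forecaster, and completeness binds the ignorant one.

As in Fortnow and Vohra's PSPACE theorem, the distributions on which the forecaster is made to succeed require nature to solve hard problems. Our argument does not address their question of whether the hardness persists when nature must be efficiently sampleable.
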